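# A Short Convergence Proof for the Stochastic Dual Algorithm for Networked Distributed Energy Resources

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhou, Dall'Anese and Chen bound the mean-square error of a constant-stepsize dual algorithm that coordinates distributed energy resources (DERs) with continuous and discrete setpoints. We reprove their convergence theorem by adding two optimality inequalities and applying Cauchy–Schwarz once. The dual function is never differentiated. The proof needs fewer hypotheses, admits larger stepsizes, and gives a strictly smaller bound. It also covers the online asynchronous algorithm. There the bound stated in the original paper is false, as two scalar examples show, and we prove a corrected bound under the same hypotheses.

**Index Terms.** Stochastic dual algorithm, randomized rounding, regularized Lagrangian, time-varying optimization.

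## I. Introduction

A distribution grid operator can steer customer-owned DERs through prices. Customers respond with their cheapest setpoints, and the operator raises the prices of violated network constraints. Devices such as air conditioners accept only a few setpoints, so Zhou, Dall'Anese and Chen [1] round the responses at random. Their central convergence result, [1, Theorem 2], says that a constant stepsize $\varepsilon$ leaves a mean-square error of order $\varepsilon$ in the dual variables. Their Theorem 3 is its online counterpart.

The proof in [1] treats the method as stochastic gradient ascent. It therefore needs to know that the dual function is differentiable with a Lipschitz gradient, and it imports this from [2]. Here we compare the customers' responses to two prices directly. The comparison takes three displayed lines (Lemma 1), and both the offline and the online bounds follow from it.

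Two statements in [1] need care.

- Theorem 2 is printed as an equality for a limit, while its proof gives an upper bound on the limit superior. We prove that bound in full. Our constant is strictly smaller, so the equality cannot hold literally.
- Theorem 3 is false even as an upper bound. We prove a corrected bound under its hypotheses, and we recover the printed bound under an additional zero-mean condition.

### A. Related Work

*a) Dual gradient methods:* The usual analysis has two stages. One first proves that the dual gradient is Lipschitz or co-coercive [2]–[4]. One then applies a contraction theorem for gradient steps [5], [6]; see [7] for this route applied to running dual ascent. The dual regularization used here is that of [4], and our contraction factor has the form familiar from gradient descent [5].

*b) Uzawa's argument:* The closest precedent for our proof is the classical analysis of Uzawa's method [8, Ch. 9]. It also adds two optimality conditions, and inequality (6) below comes from it. In its standard form, that argument concerns the unregularized deterministic method and gives primal convergence without a rate.

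*c) Tracking:* Bounds for contractions with moving fixed points are well established [7], [9]–[11]; recent examples are [12], [13]. Our online recursion is of this standard kind. Vlaski, Rizk and Sayed [11] already distinguish zero-mean drift, which costs order $\varepsilon^{-1}$ in mean square, from biased drift, which costs order $\varepsilon^{-2}$. Our drift example is a bounded version of the known tightness examples with a steadily moving optimum [10], [14].

*d) Comparison with [1]:* We carry the primal and dual distances in a single quantity, $S$ in (7). One Cauchy–Schwarz inequality then replaces both stages in a). This removes:

1. the gradient formula and Lipschitz estimate of [1, Lemma 1];
2. the comparison of moduli in [1, Lemma 2];
3. Slater's condition and all smoothness of the costs.

The stepsize limit grows from $2\sigma_h/\Lambda^2$ to $2/\Lambda$. The final variance recursion is the standard one, also used in [1]. The tools are classical; the contribution is the shorter route and the correction of the online theorem.

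Section II fixes the model. Section III proves the convergence theorem, and Section IV treats the online algorithm. Section V contains the examples and counterexamples, and Section VI concludes.

**Table I. Notation.**

| Symbol | Meaning |
|---|---|
| $\mathcal Z,\ C,\ g$ | Relaxed feasible set, total cost, network constraint map |
| $\sigma_c,\ \sigma_g$ | Strong convexity modulus of $C$, bound on the Jacobian of $g$ |
| $\phi,\ \varepsilon$ | Regularization parameter, stepsize |
| $\Lambda$ | $\phi+\sigma_g^2/\sigma_c$ |
| $\kappa$ | $\varepsilon\phi(2-\varepsilon\Lambda)$ |
| $\sigma_h$ | Strong concavity modulus of the dual function in [1] |
| $\Delta,\ \rho,\ e$ | Bounds on rounding variance, squared model error, squared drift |
| $[\cdot]_+$ | Coordinatewise positive part, a 1-Lipschitz map |

## II. System Model and Problem Formulation

### A. Network and Device Models

Stack the setpoints of all devices over the planning window into a vector $z$. Relaxing the discrete setpoints as in [1] gives a nonempty compact convex set $\mathcal Z$, which includes the device dynamics. Let $C$ be the sum of the customers' costs, and write the linearized network constraints as $g(z)\le0$ in $\mathbb R^m$.

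**Assumption 1.** $C$ is continuous on $\mathcal Z$, and $C-\frac{\sigma_c}{2}\|\cdot\|^2$ is convex for some $\sigma_c>0$.

**Assumption 2.** $g(z)=Gz+g_0$, and the operator norm of $G$ is at most $\sigma_g$, where $\sigma_g>0$.

These follow from Assumptions 1–2 of [1] with the same constants, because the Frobenius norm used there dominates the operator norm.

### B. Problem Formulation

Fix $\phi>0$. For $\mu\in\mathbb R^m_+$, define the regularized Lagrangian, the customers' response and the dual function by

$$
\mathcal L(z,\mu)=C(z)+\mu^\top g(z)-\tfrac\phi2\|\mu\|^2,
$$

$$
z(\mu)=\arg\min_{z\in\mathcal Z}\mathcal L(z,\mu),\qquad h(\mu)=\mathcal L(z(\mu),\mu).
$$

The goal is to find the maximizer $\mu^*$ of $h$ on $\mathbb R^m_+$.

The response exists by compactness and is unique by strong convexity. Like any minimizer of a strongly convex function, it satisfies

$$
\mathcal L(z,\mu)-\mathcal L(z(\mu),\mu)\ge\tfrac{\sigma_c}{2}\|z-z(\mu)\|^2,\qquad z\in\mathcal Z. \tag{1}
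$$

Indeed, minimality and strong convexity at the point $(1-\theta)z(\mu)+\theta z$ give (1) with an extra factor $1-\theta$ on the right. Let $\theta\downarrow0$.

### C. Recovering Feasible Setpoints

Let $\mathcal F_k$ be the history before the $k$th rounding. The discrete devices replace $z(\mu_k)$ by a random $\hat z_k$ whose conditional mean is $z(\mu_k)$. Since $g$ is affine, the error $\xi_k=g(\hat z_k)-g(z(\mu_k))$ satisfies

$$
E[\xi_k\mid\mathcal F_k]=0,\qquad E[\|\xi_k\|^2\mid\mathcal F_k]\le\Delta, \tag{2}
$$

where $\Delta$ is the variance bound of [1]. We use nothing else about the rounding.

## III. Distributed Stochastic Dual Algorithm

### A. Offline Algorithm

Algorithm 1 of [1] is the iteration

$$
\mu_{k+1}=[T(\mu_k)+\varepsilon\xi_k]_+,\qquad T(\mu):=\mu+\varepsilon\big(g(z(\mu))-\phi\mu\big), \tag{3}
$$

started at any $\mu_0\ge0$ with finite second moment. Throughout, we assume

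$$
0<\varepsilon<2/\Lambda,\qquad\text{so that}\qquad\kappa=\varepsilon\phi(2-\varepsilon\Lambda)>0. \tag{4}
$$

### B. Convergence Analysis

**Lemma 1.** *Under Assumptions 1–2, for all $\mu,\nu\ge0$,*

$$
\|T(\mu)-T(\nu)\|^2\le(1-\kappa)\|\mu-\nu\|^2. \tag{5}
$$

*Moreover, $h$ has a unique maximizer $\mu^*$ on $\mathbb R^m_+$, and $\mu^*=[T(\mu^*)]_+$.*

*Proof.* Put $d=\mu-\nu$, $v=z(\mu)-z(\nu)$ and $w=\phi d-Gv$, so that $T(\mu)-T(\nu)=d-\varepsilon w$. Add (1) at $(z(\nu),\mu)$ to (1) at $(z(\mu),\nu)$. The costs cancel, leaving

$$
-d^\top Gv\ge\sigma_c\|v\|^2. \tag{6}
$$

Set $S=\phi\|d\|^2+\sigma_c\|v\|^2$. By (6) and Cauchy–Schwarz, respectively,

$$
d^\top w\ge S,\qquad\|w\|^2\le(\phi\|d\|+\sigma_g\|v\|)^2\le(\phi+\sigma_g^2/\sigma_c)\,S=\Lambda S. \tag{7}
$$

Since $S\ge\phi\|d\|^2$, we obtain

$$
\|d-\varepsilon w\|^2\le\|d\|^2-\varepsilon(2-\varepsilon\Lambda)S\le(1-\kappa)\|d\|^2.
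$$

This proves (5), and it also shows that $\kappa\le1$.

By Banach's theorem, the contraction $[T(\cdot)]_+$ of $\mathbb R^m_+$ has a fixed point $\mu^*$. Write $z^*=z(\mu^*)$. Read coordinatewise, the fixed-point equation says $\phi\mu^*=[g(z^*)]_+$. Thus $\mu^*$ is the unique maximizer of the separable quadratic $\mathcal L(z^*,\cdot)$ on $\mathbb R^m_+$. For every other $\nu\ge0$, it follows that $h(\nu)\le\mathcal L(z^*,\nu)<\mathcal L(z^*,\mu^*)=h(\mu^*)$. ∎

**Theorem 1.** *Under Assumptions 1–2, (2) and (4), the iterates (3) satisfy, for every $k\ge0$,*

$$
E\|\mu_k-\mu^*\|^2\le(1-\kappa)^kE\|\mu_0-\mu^*\|^2+\frac{\varepsilon\Delta}{2\phi-\varepsilon\phi\Lambda}. \tag{8}
$$

*Proof.* Let $a_k=T(\mu_k)-T(\mu^*)$. Since $[\cdot]_+$ is 1-Lipschitz, $\|\mu_{k+1}-\mu^*\|\le\|a_k+\varepsilon\xi_k\|$. The vector $a_k$ is $\mathcal F_k$-measurable, so (2) and (5) give

$$
E\|a_k+\varepsilon\xi_k\|^2=E\|a_k\|^2+\varepsilon^2E\|\xi_k\|^2\le(1-\kappa)E\|\mu_k-\mu^*\|^2+\varepsilon^2\Delta. \tag{9}
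$$

The last term of (8) equals $\varepsilon^2\Delta/\kappa$, so (8) follows by induction. ∎

It remains to express this in the constants of [1]. There, $\sigma_h>0$ is a strong concavity modulus of $h$, so that $h+\frac{\sigma_h}{2}\|\cdot\|^2$ is concave on $\mathbb R^m_+$.

**Corollary 1 (Theorem 2 of [1]).** *If $0<\varepsilon<2\sigma_h/\Lambda^2$, then (4) holds and*

$$
\limsup_{k\to\infty}E\|\mu_k-\mu^*\|^2\le\frac{\varepsilon\Delta}{2\sigma_h-\varepsilon(\sigma_g^2/\sigma_c+\phi)^2}.
$$

*The inequality is strict when $\Delta>0$.*

*Proof.* Since $C$ and $g$ are bounded on $\mathcal Z$, there is a constant $c$ with

$$
h(\mu)+\tfrac{\sigma_h}{2}\|\mu\|^2\ge\tfrac{\sigma_h-\phi}{2}\|\mu\|^2-c(1+\|\mu\|).
$$

A concave function grows at most linearly along a ray, so $\sigma_h\le\phi<\Lambda$. Hence $\varepsilon<2/\Lambda$ and

$$
2\phi-\varepsilon\phi\Lambda>2\sigma_h-\varepsilon\Lambda^2>0. \tag{10}
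$$

Now apply (8). ∎

**Remark 1.** By (10), the rate $1-\kappa$ also improves on the rate $1-2\varepsilon\sigma_h+\varepsilon^2\Lambda^2$ in [1]. Inequality (6) gives $\|z(\mu_k)-z^*\|\le(\sigma_g/\sigma_c)\|\mu_k-\mu^*\|$. When $\Delta=0$, the primal and dual iterates therefore converge geometrically, which recovers [1, Corollary 1].

## IV. Online and Asynchronous Optimization

### A. Online Asynchronous Algorithm

Algorithm 2 of [1] performs one dual update per time slot. Devices that do not update at time $t$ are held fixed. This leaves a reduced problem $(\mathcal Z_t,C_t,g_t)$ in the remaining variables, which satisfies Assumptions 1–2 with constants uniform in $t$, as in [1]. The reduced problem may depend on earlier roundings, and we require only that it be determined by $\mathcal F_t$.

Let $T_t$ and $\mu_t^*$ be the map and the maximizer of Lemma 1 for this problem. As in the analysis in [1], the updating devices minimize the current reduced Lagrangian at the current multiplier $\mu_t$ (written $\boldsymbol\mu^t_{r,t-1}$ there). The iteration is

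$$
\mu_{t+1}=[T_t(\mu_t)+\varepsilon\xi_t+\varepsilon b_t]_+ . \tag{11}
$$

Here $\xi_t$ obeys (2), and $b_t$ is the measured constraint value minus its linearization. The remaining hypotheses of [1], its Assumptions 4–5, are as follows.

**Assumption 3.** Almost surely, $\|\mu_{t+1}^*-\mu_t^*\|^2\le e$ and $\|b_t\|^2\le\rho$ for all $t$.

### B. Performance Analysis

Put $X_t=(E\|\mu_t-\mu_t^*\|^2)^{1/2}$, and suppose that $X_0<\infty$. Read as an upper bound, [1, Theorem 3] asserts that

$$
\limsup_{t\to\infty}X_t^2\le\frac{\varepsilon^2\Delta+\varepsilon^2\rho+e}{2\varepsilon\sigma_h-\varepsilon^2\Lambda^2}\qquad\text{if }0<\varepsilon<2\sigma_h/\Lambda^2. \tag{12}
$$

The second inequality in its proof bounds the squared norm of a sum of three vectors by the sum of their squared norms. The omitted cross terms can be positive, and Section V shows that (12) fails. The following result replaces it.

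**Theorem 2.** *Suppose that Assumptions 1–3, (2) and (4) hold, and let $r=\sqrt{1-\kappa}$.*

*(i) The iterates (11) satisfy*

$$
X_t\le r^tX_0+\varepsilon\sqrt{\Delta/\kappa}+\frac{\varepsilon\sqrt\rho+\sqrt e}{1-r}. \tag{13}
$$

*In particular, $\limsup_tX_t^2\le9(\varepsilon^2\Delta+\varepsilon^2\rho+e)/\kappa^2$.*

*(ii) If also $E[b_t\mid\mathcal F_t,\xi_t]=0$ and $E[\mu^*_{t+1}-\mu^*_t\mid\mathcal F_t,\xi_t,b_t]=0$, then $\limsup_tX_t^2\le(\varepsilon^2\Delta+\varepsilon^2\rho+e)/\kappa$, and (12) holds.*

*Proof.* Let $a_t=T_t(\mu_t)-T_t(\mu_t^*)$. As in (9), we have $E\|a_t+\varepsilon\xi_t\|^2\le r^2X_t^2+\varepsilon^2\Delta$. Also,

$$
\|\mu_{t+1}-\mu_t^*\|\le\|a_t+\varepsilon\xi_t+\varepsilon b_t\|.
$$

(i) Set $N=\varepsilon\sqrt{\Delta/\kappa}$ and $s=\varepsilon\sqrt\rho+\sqrt e$. The triangle inequality in $L^2$ gives

$$
X_{t+1}\le\sqrt{r^2X_t^2+(1-r^2)N^2}+s.
$$

If $X_t\le N+y$ with $y\ge0$, the radicand is at most $N^2+2r^2Ny+r^2y^2\le(N+ry)^2$. Hence $X_{t+1}\le N+(ry+s)$, and induction from $y=X_0$ proves (13).

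Since $1-r\ge\kappa/2$ and $\kappa\le1$, (13) gives $\limsup_tX_t\le(\varepsilon\sqrt\Delta+2\varepsilon\sqrt\rho+2\sqrt e)/\kappa$. Cauchy–Schwarz then gives the second claim.

(ii) Under these conditions, $b_t$ is orthogonal in $L^2$ to $a_t+\varepsilon\xi_t$, and $\mu_{t+1}^*-\mu_t^*$ is orthogonal to $\mu_{t+1}-\mu_t^*$. Therefore

$$
X_{t+1}^2\le(1-\kappa)X_t^2+\varepsilon^2\Delta+\varepsilon^2\rho+e.
$$

Iterate, and use (10) to obtain (12). ∎

**Remark 2.** Linearization errors and daily load trends are usually systematic, so part (i) is the relevant statement for a grid. Reducing the stepsize suppresses the rounding noise, but it does not remove a persistent model error.

## V. Numerical Examples

### A. Setup

All values below are computed in closed form. Take one device and a window of one slot, with reactive power fixed at zero, and let

$$
\mathcal Z=[-1,0],\qquad C(z)=\tfrac12(z-1)^2,\qquad g_t(z)=z+\gamma_t,\qquad\gamma_t\in[0,\tfrac12],\qquad\phi=1.
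$$

Then $\sigma_c=\sigma_g=1$ and $\Lambda=2$. We may take $\sigma_h=1$, because $h(\mu)+\mu^2/2$ is a minimum of affine functions. The point $z=-3/4$ is strictly feasible. Thus Assumptions 1–3 of [1] hold, and its stepsize condition is $\varepsilon<1/2$, which we impose.

For $\mu\in[0,1]$, the response is $z(\mu)=0$. Hence $\mu_t^*=\gamma_t$. In each example we take $\mu_0=0$ and have $\gamma_t+\xi_t+b_t\in[0,1]$. The iterates then stay in $[0,1]$, and the error $d_t=\mu_t-\gamma_t$ obeys

$$
d_{t+1}=(1-\varepsilon)d_t+\varepsilon\xi_t+\varepsilon b_t-(\gamma_{t+1}-\gamma_t).
$$

### B. Offline Algorithm

Let $\gamma_t=1/2$ and $b_t=0$. Give the device the setpoints $\{-\frac54,-\frac34,-\frac14,\frac14\}$ and the state constraint $-1\le z\le0$, so that its relaxed set is $\mathcal Z$. Rounding to adjacent setpoints has variance at most $\Delta=1/16$. At $z=0$ it gives $\xi_t=\pm1/4$ with equal probabilities. Therefore

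$$
E\,d_t^2\to\frac{\varepsilon\Delta}{2-\varepsilon}.
$$

Theorem 1 gives the asymptotic bound $\varepsilon\Delta/(2-2\varepsilon)$, which is exact to leading order as $\varepsilon\to0$.

### C. Online Algorithm

Now let the device be continuous, so that $\xi_t=0$. At $\varepsilon=1/4$, the right side of (12) is

$$
\Delta/4+\rho/4+4e.
$$

The constants $\Delta,\rho,e$ are positive in [1]. When one source of error is absent, its constant can be taken arbitrarily small.

*1) Persistent model error:* Let $\gamma_t=1/4$ and $b_t=1/2$, with $\rho=1/4$. Then $d_t^2\to\rho$ for every admissible stepsize. At $\varepsilon=1/4$, (12) allows only $\rho/4$ plus an arbitrarily small amount, so (12) is false.

*2) Periodic drift:* Let $b_t=0$. Let $\gamma_t$ rise from $0$ to $1/2$ in $n$ equal steps, fall back in $n$ equal steps, and repeat. Then $\sqrt e=1/(2n)$. The error converges to a periodic orbit whose values at the turning points are $\pm D$, where

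$$
D=-(1-\varepsilon)^nD+\sqrt e\,\frac{1-(1-\varepsilon)^n}{\varepsilon},
\qquad\text{that is,}\qquad
D=\frac{\sqrt e}{\varepsilon}\cdot\frac{1-(1-\varepsilon)^n}{1+(1-\varepsilon)^n}.
$$

For $\varepsilon=1/4$ and $n=8$, we have $(3/4)^8<1/7$, and so $D^2>9e$. The bound (12) allows only $4e$ plus an arbitrarily small amount. It therefore fails even with an exact network model.

As $n\to\infty$, $D/\sqrt e\to1/\varepsilon$. In this setup $1-r\sim\varepsilon$ as $\varepsilon\to0$, so the two examples attain the coefficients of $\sqrt\rho$ and $\sqrt e$ in (13) to leading order. In particular, multiplying (12) by a universal constant cannot repair it.

## VI. Conclusion

The constant-stepsize convergence theorem of [1] follows from two optimality inequalities, one Cauchy–Schwarz inequality and the unbiasedness of the rounding. This route gives a better bound under weaker hypotheses. The same estimate yields a valid tracking bound for the online asynchronous algorithm, in which systematic model error and drift necessarily cost more than [1] states.
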